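# Lipschitz Surfaces with Three Parameters That Admit No Nontrivial Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $\psi\ge 3$ and $D>1$, we construct a Lipschitz graph over $[0,1]^\psi$ in Hilbert space that projects onto its parameter cube with distortion $D$, and has no embedding of smaller distortion, linear or not, into any finite-dimensional normed space. Thus the Johnson-Lindenstrauss lemma has no analogue for Lipschitz graphs with three or more parameters, however small their slope. The property is Baire-generic, and for each fixed target dimension and distortion below $D$, some polynomial surface is already a counterexample. In contrast, a random linear map works for any Lipschitz graph of bounded slope after a set of small volume is discarded, and for one parameter a nonlinear map works everywhere. The case of two parameters is left open. We also show that $n$ moving points may need $n-3$ dimensions, if pairs at relative rest must stay at relative rest.

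## 1 Introduction

High-dimensional data often depends on only a few parameters, and so lies on a low-dimensional surface. One would like to represent such a surface in a small number of dimensions without disturbing its distances. For $n$ points, the Johnson-Lindenstrauss (JL) lemma [10] achieves distortion $1+\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. For a surface, the natural hope is a bound that depends on $\varepsilon$ and on the number of parameters.

Agarwal, Har-Peled, and Yu [1] proved two results in this direction. A random projection preserves all distances on a surface of bounded linearization dimension. On a surface whose geodesic metric has bounded doubling dimension, it preserves distances up to an additive error of $\varepsilon$ times the geodesic diameter. The second guarantee says nothing about nearby points, and they observed that no linear map can make it multiplicative. Other multiplicative guarantees depend on the volume and reach of the surface [2, 5, 7], or on its number of linear pieces [6]. Some such dependence is necessary in general [9], since even a curve can visit all the vertices of a large simplex.

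That obstruction disappears when the surface never returns close to itself. The model case is the graph of a function of bounded slope over $[0,1]^\psi$. It embeds into $\mathbb{R}^\psi$ with constant distortion, by forgetting the function. The question we study is whether finitely many extra dimensions, and an arbitrary nonlinear map, can bring this distortion down to $1+\varepsilon$.

There are reasons to expect that they can. Nonlinear maps achieve distortion $1+\varepsilon$ in bounded dimension for snowflakes of doubling Euclidean sets [4, 8] (see also [16]), and they can preserve geodesic distances on manifolds [18]. On the negative side, the question of Lang and Plaut [13] was recently settled by a doubling subset of Hilbert space with no bi-Lipschitz embedding into any finite-dimensional space [15]. Such a set cannot lie on a graph of bounded slope, so that theorem does not decide our question.

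**Our results.** The main result, proved in Section 3, is that for $\psi\ge3$ extra dimensions may not help at all. We construct a $1$-Lipschitz map $f:[0,1]^3\to\ell_2$ such that, for every $L>0$, each embedding of the graph of $Lf$ into a finite-dimensional normed space has distortion at least $\sqrt{1+L^2}$. This is exactly the distortion of the projection onto the cube. In particular, the additive error in [1, Theorem 2] cannot be replaced by $\varepsilon$ times the geodesic distance of the pair, even for nonlinear maps. We also give generic, polynomial, and smooth versions of the example.

The proof plays two crossing families of colored strips against a lexicographically extremal pair of derivatives. To our knowledge this mechanism is due to [15], and we claim no credit for it. Here it is realized on a single-valued graph, and a comparison between crossings of equal and of different colors gives the exact distortion.

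In Section 4 we show that the obstruction occupies little volume. For a graph of bounded slope, a Gaussian map into $O(\varepsilon^{-2}(\psi+\log(1/\delta)))$ dimensions preserves all distances from every point outside a set of measure $\delta$. No smoothness is assumed. By the main theorem, the dependence on $\delta$ cannot be removed when $\psi\ge3$.

Section 5 treats one-parameter data. For comparison, we give an elementary proof that a single curve needs no exceptional set. We then show that the dependence on the complexity of the motion in [1] is necessary for all embeddings of moving points that respect relative rest.

## 2 Preliminaries

**Embeddings.** We write $\|\cdot\|$ for the Euclidean norm, and $e_1,e_2,\dots$ for the standard basis of $\ell_2$. A map $F$ from $\mathbb{X}\subseteq\ell_2$ to a normed space $Y$ is a *$D$-embedding* if, after scaling $F$ by a constant,
$$\|p-q\|\le\|F(p)-F(q)\|_Y\le D\|p-q\|\qquad\text{for all }p,q\in\mathbb{X}.$$
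We use Kirszbraun's theorem [12]: a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant.

For a set $S\subseteq\mathbb{R}^d$, let $w(S)=\mathbf{E}\sup_{z\in S}|\langle\gamma,z\rangle|$, where $\gamma$ is a standard Gaussian vector.

**Lemma 1 ([14])** *Let $S$ be a subset of the unit ball of $\mathbb{R}^d$, and let $A$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries. For every $t\ge0$, with probability at least $1-2e^{-t^2}$,*
$$\sup_{z\in S}\big|\|Az\|-\|z\|\big|\le C\,(w(S)+t)/\sqrt k,$$
*where $C$ is an absolute constant.*

**Surfaces.** Let $\mathcal{L}_\psi$ be the set of $1$-Lipschitz maps $[0,1]^\psi\to\ell_2$. It is complete under the uniform metric. For $f\in\mathcal{L}_\psi$ and $L>0$, put
$$\mathbb{M}_L(f)=\{(x,Lf(x))\mid x\in[0,1]^\psi\},\qquad D_L=\sqrt{1+L^2}.$$
The projection $(x,Lf(x))\mapsto x$ is a $D_L$-embedding of this surface into $\mathbb{R}^\psi$.

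**Lemma 2** *Let $f_j\to f$ in $\mathcal{L}_\psi$, and let $G_j\subseteq[0,1]^\psi$ have measure tending to $1$. Suppose that, for each $j$, the part of $\mathbb{M}_L(f_j)$ over $G_j$ has a $D$-embedding into a $k$-dimensional normed space. Then so does $\mathbb{M}_L(f)$.*

**Proof:** By John's theorem, we may take the $j$th space to be $\mathbb{R}^k$ with a norm satisfying $\|z\|\le\|z\|_j\le\sqrt k\|z\|$. Viewed as a function of $x\in G_j$, the $j$th embedding is $DD_L$-Lipschitz into Euclidean $\mathbb{R}^k$. Extend it to the cube, and translate it so that it vanishes at $0$. By the Arzelà–Ascoli theorem, the maps and the norms converge along a subsequence. Every point of the cube is a limit of points $x_j\in G_j$, so the defining inequalities pass to the limit. $\square$

## 3 A Surface with No Better Embedding than Its Projection

### 3.1 The construction

A *type* is a triple $\tau=(N,W,P)$ of integers such that $N\ge2$, $W\ge2N$, $P$ is a multiple of $N^2W$, and
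$$\rho(\tau)=NW/P\le1/4.$$

Let $Q$ be an axis-parallel cube in $\mathbb{R}^3$. To define the *pattern* $(Q,\tau)$, translate and scale so that $Q=[0,P]^3$. For integers $a,b,c$, the *cell* $(a,b,c)$ is the cube $(a,b,c)+[0,1]^3$.

Partition the bottom face of $Q$ into rectangles of size $NW\times N^2$, and discard those that touch its boundary. The remaining rectangles are the *blocks*, and their union is a rectangle $S_0$. For each integer square $(a,b)+[0,1]^2\subseteq S_0$, we make the following choices.

- If $N$ divides $b$, then $(a,b,2N)$ is a *rod cell*. Its color is $1+((b/N)\bmod N)$.
- If $(a\bmod W)\le W-N$, then $(a,b,3N)$ is a *plate cell*. Its color is $1+(\lfloor a/W\rfloor\bmod N)$.

So above each block there are $N$ thin *rods* running in the first coordinate direction, one of each color. Higher up, they are crossed by $N$ wide *plates* running in the second direction, again one of each color.

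Let $Z(Q,\tau)=[0,P]^2\times[N,4N+1]$. Define $\varphi$ to be $(N-1)e_i/\sqrt2$ on every cell of color $i$, and $0$ outside the interior of $Z(Q,\tau)$. Cells of different colors are at distance at least $N-1$ from each other. All rod and plate cells are at distance at least $N$ from the boundary of $Z(Q,\tau)$. Hence $\varphi$ is $1$-Lipschitz, and we extend it to a $1$-Lipschitz map on $\mathbb{R}^3$. Undoing the scaling in both the domain and the range gives a $1$-Lipschitz map $\varphi_{Q,\tau}$.

Fix a sequence of types $\tau_m=(N_m,W_m,P_m)$ in which every admissible pair $(N,W)$ occurs infinitely often. Let $P_m$ grow so fast that $\rho(\tau_m)\to0$ and
$$(4N_{m+1}+1)/P_{m+1}<N_m/P_m.$$
The boxes $Z(Q,\tau_m)$, for $m\ge1$, are then disjoint subsets of $Q$.

The *children* of $Q$ are the rod and plate cells of all the patterns $(Q,\tau_m)$. Let $\mathcal{Q}$ consist of $[0,1]^3$ and all its descendants, and set
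$$f=\sum_{Q\in\mathcal{Q}}\ \sum_{m\ge1}\varphi_{Q,\tau_m}.$$

**Lemma 3** *The map $f$ is $1$-Lipschitz and vanishes outside $(0,1)^3$. Let $(a,b,2N)$ and $(a,b,3N)$ be a rod cell and a plate cell of one of the patterns, and let $p$ and $q$ be the points with these coordinates. If the two cells have the same color, then $f(p)=f(q)$. Otherwise,*
$$\|f(p)-f(q)\|=(1-1/N)\|p-q\|.$$

**Proof:** Call one pattern an ancestor of another if the cube of the second lies in a rod or plate cell of the first. If neither of two distinct patterns is an ancestor of the other, then their boxes $Z$ have disjoint interiors. The terms that are nonzero at a given point therefore come from a nested sequence of cubes. The sides of these cubes decrease geometrically and bound the terms, so the sum converges absolutely at every point.

Enumerate the patterns so that each comes after its ancestors, and add their terms one at a time. When $\varphi_{Q,\tau}$ is added, the current sum is constant on $Z(Q,\tau)$, because the terms of its ancestors are constant there and the other earlier terms vanish there. Thus the new sum is a translate of $\varphi_{Q,\tau}$ on this box, and it equals the old sum elsewhere. Splitting a segment where it enters and leaves the box shows that the new sum is $1$-Lipschitz. Hence so is $f$.

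Finally, suppose that $p$ and $q$ come from the pattern $(Q,\tau)$. They are not interior to any cell of this pattern, so the terms of its descendants vanish at both points. All remaining terms except $\varphi_{Q,\tau}$ are constant on $Z(Q,\tau)$. Therefore $f(p)-f(q)=\varphi_{Q,\tau}(p)-\varphi_{Q,\tau}(q)$, which gives the claim. $\square$

### 3.2 Lipschitz maps into finite dimensions

Fix an arbitrary $1$-Lipschitz map $g:[0,1]^3\to\mathbb{R}^k$. On each horizontal plane, its partial derivatives $\partial_1g$ and $\partial_2g$ exist almost everywhere and have norm at most $1$. For a finite union $S$ of rectangles in such a plane, let $u(S)$ and $v(S)$ be the averages of $\partial_1g$ and $\partial_2g$ over $S$. For a cube $Q$, let $u(Q)$ and $v(Q)$ be these averages over its bottom face. We use two facts.

(a) If $S$ is an axis-parallel rectangle of length $\lambda$ in the first direction, then $\lambda u(S)$ is the difference between the averages of $g$ over two opposite edges. So translating $S$ by a distance $t$ changes $u(S)$ by at most $2t/\lambda$. The same holds for $v$ and the second direction.

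(b) Deleting at most an $\alpha$-fraction of the area of $S$ changes $u(S)$ and $v(S)$ by at most $2\alpha$.

For a given pattern, let $\mathbf{E}_{\rm rod}$ and $\mathbf{E}_{\rm plate}$ denote averages over its rod cells and its plate cells.

**Lemma 4** *For a pattern $(Q,\tau)$ with $\tau=(N,W,P)$ and $\rho=\rho(\tau)$,*
$$\|\mathbf{E}_{\rm rod}\,u-u(Q)\|\le11\rho,$$
*and both $\|\mathbf{E}_{\rm plate}\,u-u(Q)\|$ and $\|\mathbf{E}_{\rm plate}\,v-v(Q)\|$ are at most $11\rho+2N/W$.*

**Proof:** We work in the coordinates of the pattern, scaling the range of $g$ by the same factor. This does not change $u$ or $v$. The rectangle $S_0$ has sides of length at least $P/2$, and it omits at most a $4\rho$-fraction of the bottom face. By (b), $u(S_0)$ and $v(S_0)$ are within $8\rho$ of $u(Q)$ and $v(Q)$.

Cut $S_0$ into strips of width $1$ running in the first direction, and group them into consecutive sets of $N$. All strips of a group are translates, by at most $3N$, of the bottom face of one full row of rod cells. By (a),
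$$\|\mathbf{E}_{\rm rod}\,u-u(S_0)\|\le12N/P\le3\rho.$$

The bottom faces of the plate cells are obtained by lifting $S_0$ to height $3N$ and deleting less than an $N/W$-fraction of its area. By (a) and (b), this changes $u$ and $v$ by at most $3\rho+2N/W$. $\square$

The next lemma finds a block above which $g$ is almost affine along every rod and along some column of every plate. A *column* is a set of $N^2$ plate cells above a block that share their first coordinate.

**Lemma 5** *There are vectors $u^*,v^*\in\mathbb{R}^k$ with the following property. For every $N\ge2$, some pattern with $N$ colors has a block such that*

*(i) the sum of $\|u-u^*\|$ over all rod cells above the block is at most $1$, and*

*(ii) each of the $N$ plates above the block has a column over which the sum of $\|v-v^*\|$ is at most $1$.*

**Proof:** Let $K$ be the closure of $\{(u(Q),v(Q))\mid Q\in\mathcal{Q}\}$. It is a compact subset of $\mathbb{R}^{2k}$. Let $u^*$ have the largest norm among the first components of points of $K$. Let $v^*$ have the largest norm subject to $(u^*,v^*)\in K$. Since $\|u\|\le\|u^*\|$ on $K$,
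$$\|u-u^*\|^2\le2\langle u^*,u^*-u\rangle\qquad\text{for }(u,v)\in K.\tag{1}$$

Put $\eta=1/(4N^5)$. The part of $K$ where $\|v\|^2\ge\|v^*\|^2+\eta$ is compact, and it contains no point with $u=u^*$. So there is a number $B\ge0$ such that
$$\|v\|^2\le\|v^*\|^2+\eta+B\|u-u^*\|^2$$
on all of $K$. Expanding $\|v-v^*\|^2$ and using (1), we get
$$\|v-v^*\|^2\le\eta+2B\langle u^*,u^*-u\rangle+2\langle v^*,v^*-v\rangle\qquad\text{for }(u,v)\in K.\tag{2}$$

We now make three choices, in this order.

1. Choose $W\ge2N$ with $4(B+1)N/W\le\eta$.
2. Choose a type $\tau=(N,W,P)$ from our sequence such that $\rho=\rho(\tau)$ satisfies $24(B+1)\rho\le\eta$ and $24(N^2W)^2\rho\le\eta$.
3. Choose $Q\in\mathcal{Q}$ with $\|u(Q)-u^*\|\le\rho$ and $\|v(Q)-v^*\|\le\rho$.

The rod and plate cells of $(Q,\tau)$ belong to $\mathcal{Q}$, so they satisfy (1) and (2). The right sides of both inequalities are affine in $(u,v)$. Averaging them and applying Lemma 4 gives
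$$\mathbf{E}_{\rm rod}\|u-u^*\|^2\le24\rho\le\eta/(N^2W)^2$$
and
$$\mathbf{E}_{\rm plate}\|v-v^*\|^2\le\eta+2(B+1)(12\rho+2N/W)\le3\eta.$$

All blocks carry the same number of rod cells and the same number of plate cells. Hence there is a block for which
$$(N^2W)^2\,\mathbf{E}_{\rm rod}\|u-u^*\|^2+\mathbf{E}_{\rm plate}\|v-v^*\|^2\le4\eta,$$
where the averages are now taken over the cells above this block.

There are $N^2W$ rod cells above the block. By the Cauchy–Schwarz inequality, the sum in (i) is at most $\sqrt{4\eta}\le1$. On each of the $N$ plates, the average of $\|v-v^*\|^2$ is at most $4N\eta$, so the same bound holds on one of its columns. On that column, the sum in (ii) is at most $N^2\sqrt{4N\eta}=1$. $\square$

It follows that $g$ cannot distinguish a crossing of equal colors from a crossing of different colors.

**Lemma 6** *For every $N\ge2$ there are vertical segments $pq$ and $p'q'$ in $[0,1]^3$, of the same length $h>0$, such that $f(p)=f(q)$, $\|f(p')-f(q')\|=(1-1/N)h$, and*
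$$\left\|\frac{g(q)-g(p)}h-\frac{g(q')-g(p')}h\right\|\le\frac8N+\frac2{N^{1/k}-1}.$$

**Proof:** Take the block given by Lemma 5, and work in the coordinates of its pattern as before. Let $b_i$ be the second coordinate of the rod of color $i$. Let $a_j$ be the first coordinate of the chosen column in the plate of color $j$. Put
$$p_{ij}=(a_j,b_i,2N),\qquad q_{ij}=(a_j,b_i,3N),\qquad d_{ij}=g(q_{ij})-g(p_{ij}).$$

By (a), the sum of $u$ over consecutive cells of a rod telescopes to a difference of two averages of $g$ over unit edges. Each of these averages is within $1/2$ of the value of $g$ at an endpoint of its edge. So (i) gives
$$\|g(p_{ij})-g(p_{ij'})-(a_j-a_{j'})u^*\|\le2.$$
In the same way, (ii) gives
$$\|g(q_{ij})-g(q_{i'j})-(b_i-b_{i'})v^*\|\le2.$$
Apply the first estimate to rods $i$ and $i'$, and the second to plates $j$ and $j'$. The multiples of $u^*$ and $v^*$ cancel, leaving
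$$\|(d_{ij}-d_{i'j})-(d_{ij'}-d_{i'j'})\|\le8\qquad\text{for all }i,i',j,j'.\tag{3}$$

The $N$ vectors $d_{i1}/N$ lie in the unit ball of $\mathbb{R}^k$. If $\beta$ is their smallest pairwise distance, then comparing volumes gives $N(\beta/2)^k\le(1+\beta/2)^k$. Thus there are $i\ne i'$ with
$$\|d_{i1}-d_{i'1}\|\le2N/(N^{1/k}-1).$$
Taking $j=i$ and $j'=1$ in (3), we obtain
$$\|d_{ii}-d_{i'i}\|\le8+2N/(N^{1/k}-1).$$
The segments $p_{ii}q_{ii}$ and $p_{i'i}q_{i'i}$ have length $N$ in these coordinates. By Lemma 3, they are the required segments. $\square$

**Theorem 1** *For every $\psi\ge3$ there is a map $f\in\mathcal{L}_\psi$ with the following property. For every $L>0$, if $\mathbb{M}_L(f)$ has a $D$-embedding into a finite-dimensional normed space, then $D\ge\sqrt{1+L^2}$.*

**Proof:** Suppose first that $\psi=3$, and let $f$ be the map constructed above. Let $F$ be a $D$-embedding into $Y=(\mathbb{R}^k,\|\cdot\|_Y)$. The map $g(x)=F(x,Lf(x))$ is Lipschitz, so Lemma 6 applies to a constant multiple of it.

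The first difference quotient in Lemma 6 has $Y$-norm at most $D$. The second has $Y$-norm at least $\sqrt{1+L^2(1-1/N)^2}$. Their difference tends to $0$ as $N\to\infty$, and hence $D\ge\sqrt{1+L^2}$.

For $\psi>3$, place the three-dimensional example on the slice $x_4=\dots=x_\psi=1/2$, and set $f=0$ on the boundary of the cube. These values are $1$-Lipschitz, because the example vanishes on the boundary of $[0,1]^3$. Any $1$-Lipschitz extension has the required property. $\square$

### 3.3 Consequences

Let $d_{\mathbb{M}}$ denote geodesic distance on a surface $\mathbb{M}$.

**Corollary 1** *There is a three-parameter surface $\mathbb{M}\subseteq\ell_2$ whose geodesic metric is doubling, and for which no map $F$ into any $\mathbb{R}^k$ satisfies*
$$\big|\|F(p)-F(q)\|-\|p-q\|\big|\le\tfrac17\,d_{\mathbb{M}}(p,q)\qquad\text{for all }p,q\in\mathbb{M}.$$

**Proof:** Take $L=\sqrt3$ in Theorem 1. If $p$ and $q$ lie over $x$ and $y$, then
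$$\|x-y\|\le\|p-q\|\le d_{\mathbb{M}}(p,q)\le2\|x-y\|.$$
So $d_{\mathbb{M}}$ is doubling, and $F$ would have distortion at most $9/5<2$. $\square$

**Corollary 2** *Let $\psi\ge3$.*

*(i) The maps with the property in Theorem 1 form a residual subset of $\mathcal{L}_\psi$.*

*(ii) For all $k$, $L>0$, and $D<D_L$, there are $\delta>0$, an integer $d$, and a $1$-Lipschitz polynomial map $f_1:[0,1]^\psi\to\mathbb{R}^d$ with the following property. No part of $\mathbb{M}_L(f_1)$ lying over a set of measure at least $1-\delta$ has a $D$-embedding into a $k$-dimensional normed space.*

*(iii) For every $\kappa>0$ there is a $1$-Lipschitz $C^\infty$ map $f_2:\mathbb{R}^\psi\to\ell_2$, with second derivative bounded by $\kappa$, such that the conclusion of Theorem 1 holds for the entire graph of $Lf_2$.*

**Proof:** Let $f$ be the map from the proof of Theorem 1. It vanishes on the boundary of the cube, and we extend it by zero.

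(i) Fix $k$ and rational numbers $L>0$ and $D<D_L$. Let $U$ be the set of $h\in\mathcal{L}_\psi$ for which $\mathbb{M}_L(h)$ has no $D$-embedding into a $k$-dimensional normed space. By Lemma 2, $U$ is open. Given $h\in\mathcal{L}_\psi$ and $0<r<1$, set
$$h_r(x)=h\big((x_1-r)_+,\dots,(x_\psi-r)_+\big)+rf(x/r).$$
The first term is constant on $[0,r]^\psi$ and the second vanishes elsewhere, so $h_r\in\mathcal{L}_\psi$. The surface $\mathbb{M}_L(h_r)$ contains a similar copy of $\mathbb{M}_L(f)$, and $h_r\to h$ as $r\to0$. Hence $U$ is dense.

Now intersect these countably many sets $U$. Irrational values of $L$ follow by approximation, since for $L'>L$ the natural map from $\mathbb{M}_{L'}(h)$ to $\mathbb{M}_L(h)$ has distortion at most $L'/L$.

(ii) Project $f$ onto finitely many coordinates, mollify it, shrink it slightly, and approximate the result in $C^1$ by a polynomial. This gives $1$-Lipschitz polynomial maps converging uniformly to $f$ on the cube. If the $j$th of them failed the claim with $\delta=1/j$, for every $j$, then Lemma 2 would contradict Theorem 1.

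(iii) Sum the maps $jf((x-c_j)/j)$, for $j\ge1$, where the cubes $c_j+[0,j]^\psi$ are disjoint. Convolve the sum with a smooth probability density supported in a ball, dilated enough to make the second derivative at most $\kappa$. This changes the values by a bounded amount. The restrictions to the cubes, scaled down by $j$, therefore converge uniformly to $f$. Lemma 2 and Theorem 1 complete the proof. $\square$

## 4 Embedding of Surfaces Outside a Set of Small Volume

Almost-everywhere regularity of the inverse of a random projection is studied for general measures in [3]. For Lipschitz surfaces, the classical maximal-function form of Morrey's inequality gives a nearly isometric guarantee.

**Theorem 2** *Let $\mathbb{M}:[0,1]^\psi\to\mathbb{R}^d$ be $1$-Lipschitz, and let $0<\varepsilon,\delta<1/2$. Let $A$ be as in Lemma 1, with $k\ge C'\varepsilon^{-2}(\psi+\log(1/\delta))$ for a suitable absolute constant $C'$. With probability at least $1-\delta$, there is a set $G\subseteq[0,1]^\psi$ of measure at least $1-\delta$ such that*
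$$\big|\|A\mathbb{M}(x)-A\mathbb{M}(y)\|-\|\mathbb{M}(x)-\mathbb{M}(y)\|\big|\le\varepsilon\|x-y\|$$
*for all $x\in G$ and all $y\in[0,1]^\psi$.*

**Proof:** Extend $\mathbb{M}$ to a $1$-Lipschitz map on $\mathbb{R}^\psi$. Let $S_x$ be the set of vectors $(\mathbb{M}(y)-\mathbb{M}(x))/\|y-x\|$, for $y\ne x$ in the cube. We bound $w(S_x)$ for most $x$.

Put $h=\langle\gamma,\mathbb{M}\rangle$, where $\gamma$ is a standard Gaussian vector. Given $x$ and $y$, let $\mathbb{B}$ be the closed ball of radius $r=\|x-y\|$ about $x$. For $z\in\{x,y\}$ and $0<t\le1$, the ball $z+t(\mathbb{B}-z)$ lies in $\mathbb{B}$ and has a $t^\psi$-fraction of its volume. By Hölder's inequality, the average of $\|\nabla h\|$ over this smaller ball is at most $t^{-1/2}I$, where $I^{2\psi}$ is the average of $\|\nabla h\|^{2\psi}$ over $\mathbb{B}$. Integrating along segments from $z$ shows that $h(z)$ is within
$$2r\int_0^1t^{-1/2}I\,dt=4rI$$
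of the average of $h$ over $\mathbb{B}$. Thus $|h(x)-h(y)|\le8rI$.

All these balls lie in the ball $\Omega$ of radius $2\sqrt\psi$ about the center of the cube, whose volume is at most $9^\psi$. Writing $\mathcal{H}$ for the Hardy–Littlewood maximal operator, we have shown that
$$\sup_{z\in S_x}|\langle\gamma,z\rangle|\le8\,\Big(\mathcal{H}\big(\|\nabla h\|^{2\psi}\mathbf{1}_\Omega\big)(x)\Big)^{1/(2\psi)}.$$

The maximal inequality [17] gives $\int(\mathcal{H}\phi)^s\le3^\psi2^{s+1}\int|\phi|^s$ for $s\ge2$. Let $q$ be the smallest even integer exceeding $4\psi+\ln(2/\delta)$, and take $s=q/(2\psi)$. At almost every point, $\nabla h$ is a centered Gaussian vector in $\mathbb{R}^\psi$ with covariance at most the identity, so $\mathbf{E}\|\nabla h\|^q\le(\psi+q)^{q/2}$. By Jensen's inequality and Fubini's theorem,
$$\int_{[0,1]^\psi}w(S_x)^q\,dx\le8^q\,27^\psi\,2^{s+1}(\psi+q)^{q/2}\le(C_1\sqrt q)^q$$
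for an absolute constant $C_1$. Hence $w(S_x)\le eC_1\sqrt q$ outside a set of measure $e^{-q}\le\delta/2$.

For each remaining $x$, Lemma 1 shows that the required inequality holds for all $y$ with probability at least $1-\delta^2/2$. By Markov's inequality, with probability at least $1-\delta$, the remaining points at which it fails have measure at most $\delta/2$. $\square$

**Remark.** For the graph of $Lf$ with $f:[0,1]^\psi\to\mathbb{R}^d$ being $1$-Lipschitz, Theorem 2 gives a $(1+\varepsilon)$-embedding of the part over $G$ into $O(D_L^2\varepsilon^{-2}(\psi+\log(1/\delta)))$ dimensions. Suppose that $\psi\ge3$ and $1+\varepsilon<D_L$. Then Corollary 2(ii) shows that, for any method, the worst-case dimension tends to infinity as $\delta\to0$.

## 5 Embedding of Curves and Moving Points

### 5.1 A single curve

With one parameter there is no exceptional set. The proof copies each subdivision of the curve isometrically, in the spirit of dimension reduction for martingales [11], and then averages over shifted grids. We do not optimize the dimension.

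**Theorem 3** *For every $\varepsilon>0$ there is an integer $k$ such that every $1$-Lipschitz curve $\xi:[0,1]\to\ell_2$ has a map $g:[0,1]\to\mathbb{R}^k$ with*
$$\big|\|g(s)-g(t)\|-\|\xi(s)-\xi(t)\|\big|\le\varepsilon|s-t|\qquad\text{for all }s,t.$$

**Proof:** Extend $\xi$ to $\mathbb{R}$ by constants. Let $p\ge7/\varepsilon^2$ be an odd prime, let $R\ge p$ be a power of two, and let $K=R^p$. For $a,b\in\{0,\dots,p-1\}$ and $n\ge0$, define nested grids
$$\Gamma_n=b\lambda_0/p+\lambda_n\mathbb{Z},\qquad\text{where }\lambda_n=R^{a+1}K^{-n}.$$

We build a map $g_{ab}$ into $\mathbb{R}^K$. Place the images of $\Gamma_0$ along a line, with consecutive distances as on $\xi$. Suppose that two consecutive points of $\Gamma_n$ have been placed at the correct distance. The $K+1$ points of $\Gamma_{n+1}$ in the closed interval between them span at most $K$ dimensions on $\xi$. They can therefore be placed isometrically, keeping the two endpoints fixed. This defines a $1$-Lipschitz map on a dense set, and hence on $\mathbb{R}$.

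Fix $s<t$ in $[0,1]$ and put $h=t-s$. The interval $(h/R,hR)$ contains at most two powers of $R$. So for all but two values of $a$, there is an $n$ with $\lambda_n\ge hR$ and $\lambda_{n+1}\le h/R$. For such an $a$, the $p$ grids $\Gamma_n$ partition a progression of step $\lambda_n/p\ge h$, because $p$ does not divide $K$. At most one of them meets $(s,t)$.

Thus, for all but $3p$ pairs $(a,b)$, the points $s$ and $t$ lie in one interval of $\Gamma_n$. Rounding them to $\Gamma_{n+1}$ shows that $g_{ab}$ changes their distance by at most $2h/p$, and so changes its square by at most $4h^2/p$. For the other pairs, the square changes by at most $h^2$. The map $g=p^{-1}\bigoplus_{a,b}g_{ab}$ therefore changes the squared distance by at most $7h^2/p\le\varepsilon^2h^2$, which implies the claim. $\square$

**Remark.** The vertical lines of our example give a two-parameter family of $1$-Lipschitz curves $t\mapsto f(x_1,x_2,t)$, and Theorem 3 applies to each of them. However, Lemma 6 involves only vertical segments. So for $\varepsilon<1/2$ and any finite $k$, the reduced curves cannot depend on $(x_1,x_2)$ in a uniformly Lipschitz way.

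### 5.2 Moving points

Following [1], a *$D$-embedding* of a set of moving points assigns to each point $p$ a trajectory $\tilde p$ in $\mathbb{R}^k$ such that, at all times $t$,
$$\|p(t)-q(t)\|\le\|\tilde p(t)-\tilde q(t)\|\le D\|p(t)-q(t)\|.$$
We say that it *respects rest* if $\tilde p-\tilde q$ is constant on every time interval on which $p-q$ is constant. Fixed linear maps have this property, and so does any embedding that increases relative speeds by at most a constant factor.

For piecewise linear motion with $m$ pieces, a random projection into $O(\log(nm))$ dimensions is a $2$-embedding [1, 6]. Nonlinear embeddings that respect rest cannot remove the dependence on $m$.

**Theorem 4** *For all $n\ge4$ and $D\ge1$, there is a piecewise linear motion of $n$ points for which every $D$-embedding that respects rest needs $k\ge n-3$. For $D=2$, a motion with at most $m$ pieces can force $k=\Omega(\min\{n,\log m\})$. In these motions, points are allowed to coincide.*

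**Proof:** Let $r\le n-3$ and work in $\mathbb{R}^r$. We use a point $o$ fixed at the origin, a *marker*, and a *body* with vertices $z,z+e_1,\dots,z+e_r$ that moves by translation. Any other points stay at $o$. Initially $z=0$, and the body and the marker never move at the same time.

Subtracting $\tilde o(t)$ from all the images, we may assume that $\tilde o=0$. The edges of the body have constant images, which we denote by $Ae_1,\dots,Ae_r$. This defines a linear map $A$ with $\|Ae_i\|\le D$.

To increase $z$ by $e_i$, first move the marker to $z+e_i$, and then translate the body until its vertex $z$ reaches the marker. Coinciding points have coinciding images, and points at rest have images at rest. So the image of the vertex $z$ increases by exactly $Ae_i$. A symmetric step decreases $z$ by $e_i$. Consequently,
$$\|z\|\le\|Az\|\le D\|z\|\tag{4}$$
for every lattice point $z$ reached by such steps.

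For the first claim, take $r=n-3$ and visit all lattice points of norm at most $3Dr$. If $k<r$, choose a vector of length $2Dr$ in the kernel of $A$, and let $z$ be a nearest lattice point. Then $\|Az\|\le Dr/2<\|z\|$, contradicting (4).

For the second claim, take $r=\min\{n-3,\lfloor\log_3(m/4)\rfloor\}$ and visit all of $\{-1,0,1\}^r$. This takes at most $4\cdot3^r\le m$ pieces. By (4), $A$ is a $2$-embedding of $\{0,1\}^r$. This cube contains $2^{\Omega(r)}$ points whose pairwise distances lie between $\sqrt r/2$ and $\sqrt r$. Comparing volumes gives $k=\Omega(r)$. $\square$

## 6 Conclusions

Every Lipschitz graph with one parameter embeds almost isometrically into bounded dimension. With three parameters, no finite number of dimensions need improve on the projection onto the parameters, even when the graph is nearly flat.

We have not settled the case of two parameters. Our construction uses the third coordinate only to let plates pass over rods, and we do not know how to imitate such crossings in the plane. We also obtain no rate in Corollary 2(ii), since its proof uses compactness. It would be interesting to determine how fast the necessary dimension grows with the degree of a polynomial surface of bounded slope, or with $1/\delta$.
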